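\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathfrak{N}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title[Identities of Infinitary Polymorphisms]{On the Identities of Infinitary Polymorphisms and the Complexity of Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The complexity of a constraint satisfaction problem (CSP) with a finite template depends only on the identities satisfied by the polymorphisms of the template. The known extension of this fact to $\omega$-categorical templates needs a topology on the polymorphisms. For general infinite templates, the finitary polymorphisms do not determine the complexity even together with their topology.

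In this paper we show that identities alone suffice for every CSP, if polymorphisms of infinite arity are admitted and the template is \emph{rich}. Richness is a saturation property that every infinite structure attains, provably in ZFC, in an elementary extension. We prove that two rich structures with countable signatures are primitive positive bi-interpretable if and only if their clones of polymorphisms of arity at most $2^\omega$ are isomorphic as abstract clones, and that every isomorphism is induced by a bi-interpretation. Countable arity is enough when both structures are finitely generated under their polymorphisms, and every CSP has a rich template of this kind. Without finite generation, an isomorphism in countable arity need not be induced by any interpretation.

Finally, we prove that every homomorphism from the infinitary clone of a rich structure to that of a finite core is induced by a primitive positive interpretation. Under cardinality assumptions that include an instance of the generalized continuum hypothesis, we obtain a version for infinite targets with a model-complete core theory. It yields a polynomial-time reduction when the target is finitely bounded.
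\end{abstract}

\maketitle

\section{Introduction}

Fix a structure $\A$ with a finite relational signature. The \emph{constraint satisfaction problem} $\CSP(\A)$ asks whether a given primitive positive (pp) sentence holds in the \emph{template} $\A$. For finite templates, the universal-algebraic approach to these problems has two steps. First, the polymorphisms of $\A$ determine the relations that are pp-definable in $\A$. Second, by a theorem of Birkhoff \cite{Birkhoff}, one may forget the set on which the polymorphisms act. The identities that they satisfy already determine the finite structures that are pp-interpretable in $\A$, and hence the complexity of $\CSP(\A)$. The second step is the reason why the dichotomy of Bulatov and Zhuk \cite{Bulatov,Zhuk} can be stated in terms of identities.

For $\omega$-categorical templates the first step survives \cite{BN}. The second survives if the polymorphisms are given the topology of pointwise convergence \cite{TopoBirkhoff}, and this topology cannot in general be recovered from the identities \cite{BEKP}. Many basic problems, such as unification and the solvability of linear equations over $\mathbb Z$ or $\mathbb R$, have no $\omega$-categorical template. Bodirsky, Hils and Martin \cite{BHM} extended the first step to all CSPs, for first-order definable relations, by passing to a highly saturated template and allowing polymorphisms of infinite arity. Here we extend the second step to all CSPs. It turns out that the infinitary identities encode both the topology and the difference between a pp-formula and an infinite conjunction of pp-formulas.

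\head{Isomorphisms of clones}
For an infinite cardinal $\lambda$, let $\Pol^\lambda(\A)$ be the clone of polymorphisms of $\A$ of arity at most $\lambda$. We work with \emph{$\lambda$-rich} structures in countable signatures. Saturated structures of cardinality $\kappa=\kappa^\lambda$ are examples, and every infinite structure has a $\lambda$-rich elementary extension. Our main result, Theorem~\ref{thm:main}, states that for $\lambda\geq 2^\omega$ and $\lambda$-rich $\A$ and $\B$,
\[
\Pol^\lambda(\A)\cong\Pol^\lambda(\B)\quad\Longleftrightarrow\quad \A\text{ and }\B\text{ are pp-bi-interpretable.}
\]
The isomorphism on the left is only required to respect projections and composition. We show that every such isomorphism is induced by a bi-interpretation. If $\A$ and $\B$ are finitely generated under their polymorphisms, for instance if their theories are $\omega$-categorical, then the same holds for $\lambda=\omega$.

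Both richness and infinite arity are needed. If either is dropped, a template whose CSP is in NP and a template whose CSP is undecidable can have isomorphic clones. The arity $2^\omega$ also has a reason. Although countable arity suffices for pp-definability, we use a weak P-point to construct an automorphism of $\Pol^\omega(\A)$, for an $\omega$-rich $\A$, that is induced by no pp-interpretation.

\head{Homomorphisms into cores}
A clone homomorphism from $\Pol^\lambda(\A)$ to $\Pol^\lambda(\B)$ exists when the identities of the first clone can be satisfied in the second. If $\A$ is $\lambda$-rich and $\B$ is a finite core, we prove that every such homomorphism is induced by a pp-interpretation (Theorem~\ref{thm:finite}). For infinite $\B$ we use the model-complete core theories of \cite{BHM}, and we assume $\lambda\geq 2^{\aleph_1}$ and $|B|\leq|A|=\lambda^+$, which entails $2^\lambda=\lambda^+$. We then obtain an interpretation whose domain is defined by an infinite conjunction (Theorem~\ref{thm:infinite}). If $\B$ is finitely bounded, this gives a polynomial-time reduction from $\CSP(\B)$ to $\CSP(\A)$.

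\head{Applications}
Firstly, every CSP has a template that is $\omega$-rich and generated by one element. Among such templates, the identities of the polymorphisms of countable arity determine the complexity. Secondly, an $\omega$-rich template pp-interprets all finite structures exactly when these identities can be satisfied by ultrafilter limits on $\{0,1\}$. Thirdly, a complete countable first-order theory with infinite models is determined up to bi-interpretability by a single abstract clone.

\head{Related work}
The closest result in constraint satisfaction is due to Bodirsky and Pinsker \cite{TopoBirkhoff}: countable $\omega$-categorical structures are pp-bi-interpretable if and only if their finitary polymorphism clones are isomorphic as topological clones. Building on Evans and Hewitt \cite{EH}, Bodirsky, Evans, Kompatscher and Pinsker \cite{BEKP} showed that an abstract isomorphism of these clones is not enough. Homomorphisms to the clone of projections can be discontinuous as well \cite{BPP}; see \cite{BartoPinsker,KarlPinsker} for work on avoiding continuity in that setting. There are versions of Birkhoff's theorem for arbitrary algebras \cite{GP,Schneider}, but they assume uniform continuity, and they concern invariant relations, which need not be pp-definable.

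The closest result in logic is Makkai's duality \cite{Makkai87,Makkai90}. It recovers a theory from the category of \emph{all} its models, together with ultraproducts or, in the primitive positive case, products and direct limits. From it we take the idea that compatibility with ultraproducts forces definability. A clone contains only the powers of one structure. Small models, ultrapowers and direct limits are not given, and most of our work goes into reaching them. The analysis of actions through supports and coheirs follows Lascar \cite{Lascar}, and Lemma~\ref{lem:tree} is an easy relative of the small index theorem of Lascar and Shelah \cite{LS}. Limit ultrapowers are due to Keisler \cite{Keisler}. A topological invariant that determines arbitrary complete countable theories was found by Ben Yaacov \cite{BenYaacov}.

\section{Preliminaries}

\subsection{Structures, clones and interpretations}

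All signatures are relational and countable, and they are finite whenever we speak of a CSP. As in \cite{BHM}, pp-formulas may contain equalities and the false formula $\bot$. A \emph{fact} of $\A$ is an atomic statement $R(\bar a)$ that is true in $\A$. We write $\A^I$ for a direct power, $\A^U$ for the ultrapower by an ultrafilter $U$ on $I$, and $[x]$ for the class of $x\in A^I$ in $\A^U$. We identify $\A$ with its diagonal copy in $\A^U$. The words ``almost all'' refer to the ultrafilter at hand, and $\preceq$ denotes elementary substructures.

A theory is a \emph{model-complete core theory} if all homomorphisms between its models are elementary embeddings \cite[Section 4.2]{BHM}. A finite structure has such a theory exactly when it is a \emph{core}, that is, when all its endomorphisms are automorphisms. We will use the existence of coheirs in the following form.

\begin{fact}[see {\cite[Section 8.1]{TZ}}]\label{fact:coheir}
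Let $S\preceq\N$, and let $\bar c$ be a possibly infinite tuple in some elementary extension of $S$. Then an elementary extension of $\N$ contains a tuple $\bar c'$ of the same type over $S$ as $\bar c$, such that every formula with parameters in $N$ that is satisfied by $\bar c'$ is satisfied by a tuple from $S$.
\end{fact}

Throughout, $\lambda$ is an infinite cardinal. The clone $\Pol^\lambda(\A)$ consists of all homomorphisms $\A^I\to\A$, where $I$ is non-empty and $|I|\leq\lambda$. We call them the \emph{$I$-ary polymorphisms}. They are applied to tuples componentwise, and they preserve all pp-definable relations. A \emph{clone homomorphism} $\xi\colon\Pol^\lambda(\A)\to\Pol^\lambda(\B)$ is an arity-preserving map $f\mapsto f^\xi$ that sends each projection to the corresponding projection and satisfies
\[
f(g_i:i\in I)^\xi=f^\xi(g_i^\xi:i\in I).
\]
Thus $\xi$ preserves identities in at most $\lambda$ variables. An \emph{isomorphism} is a bijective clone homomorphism.

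A relation on $A$ is \emph{invariant} if it is preserved by $\Pol^\lambda(\A)$. For $X\subseteq A^n$, let $\langle X\rangle$ be the least invariant relation containing $X$. If $X=\{x_i:i\in I\}$ with $0<|I|\leq\lambda$, then $\langle X\rangle$ consists of the tuples $f(x_i:i\in I)$ for $I$-ary polymorphisms $f$. We call $\A$ \emph{finitely generated} if $A=\langle X\rangle$ for a finite set $X$.

A \emph{pp-interpretation} of $\B$ in $\A$ is a surjection $p\colon D\to B$ such that $D\subseteq A^n$, the kernel of $p$, and the preimages of the relations of $\B$ are all pp-definable in $\A$. It yields a polynomial-time many-one reduction from $\CSP(\B)$ to $\CSP(\A)$; see \cite[Chapter 3]{Book}. It also \emph{induces} a clone homomorphism $\xi$, defined by
\begin{equation}\label{eq:equivariant}
f^\xi(p(x_i):i\in I)=p(f(x_i:i\in I))\qquad\text{for all }x_i\in D.
\end{equation}
More generally, given $\xi$ and an invariant relation $D$, we call a map $p\colon D\to B^m$ \emph{$\xi$-equivariant} if \eqref{eq:equivariant} holds for all $f\in\Pol^\lambda(\A)$.

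A \emph{pp-bi-interpretation} consists of pp-interpretations $p$ of $\B$ in $\A$ and $q$ of $\A$ in $\B$ such that the graphs of the composite maps $q\circ p$ and $p\circ q$ are pp-definable in $\A$ and in $\B$, respectively. Here the inner map is applied componentwise. Since polymorphisms preserve these two graphs, the clone homomorphisms induced by $p$ and $q$ are inverse to each other.

\subsection{Rich templates}

\begin{defi}
An infinite structure $\A$ is \emph{$\lambda$-rich} if $|A|^\lambda=|A|$ and the following holds. If a set of first-order formulas has at most $|A|$ free variables and countably many parameters from $A$, and each of its finite subsets is satisfiable in $\A$, then the whole set is satisfiable in $\A$.
\end{defi}

Applied to elementary diagrams, the definition gives the following. If $\A$ is $\lambda$-rich, $|A'|\leq|A|$, and $(\A';\bar a')\equiv(\A;\bar a)$ for countable tuples $\bar a'$ and $\bar a$, then some elementary embedding $\A'\to\A$ sends $\bar a'$ to $\bar a$.

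\begin{lem}\label{lem:exists}
Let $\A$ be infinite, and let $\kappa>|A|$ be a strong limit cardinal of cofinality $\lambda^+$. Then $\A$ has a $\lambda$-rich elementary extension of cardinality $\kappa$. Moreover, every saturated structure of infinite cardinality $\mu=\mu^\lambda$ is $\lambda$-rich.
\end{lem}
\begin{proof}
A structure of cardinality $\kappa$ is \emph{special} if it is the union of an elementary chain $(\M_\mu)$, indexed by the cardinals $\mu<\kappa$, in which $\M_\mu$ is $\mu^+$-saturated. By \cite[Section 5.1]{CK}, $\Th(\A)$ has a special model $\M$ of cardinality $\kappa$, and it is unique up to isomorphism. Furthermore, a special structure elementarily embeds all models of its theory of at most its own cardinality. So we may assume $\A\preceq\M$.

The choice of $\kappa$ gives $\kappa^\lambda=\kappa$. A countable tuple $\bar a$ from $\M$ lies in a member of the chain, so $(\M;\bar a)$ is special too. A finitely satisfiable set of formulas over $\bar a$ in at most $\kappa$ variables has a solution in a model of $\Th(\M;\bar a)$ of cardinality $\kappa$, and hence in $\M$. The same argument applies to saturated structures.
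\end{proof}

The next lemma is a variant of the preservation theorem of \cite[Section 3]{BHM}, and has the same proof.

\begin{lem}\label{lem:galois}
Let $\A$ be $\lambda$-rich and $X\subseteq A^n$. Then $\langle X\rangle$ is the set of tuples that satisfy all pp-formulas true on $X$, and $\langle X\rangle=\langle X_0\rangle$ for a countable $X_0\subseteq X$. In particular, every invariant relation is the intersection of a decreasing sequence of pp-definable relations.
\end{lem}
\begin{proof}
We may assume that $X$ is non-empty. All pp-formulas true on $X$ are true on $\langle X\rangle$. Choose $x_0,x_1,\ldots\in X$ such that every pp-formula that fails somewhere on $X$ fails at some $x_i$. Regard this sequence as an $n$-tuple $\bar\alpha$ in $\A^\omega$. Let $y$ satisfy all pp-formulas true on $X$; these are exactly the pp-formulas true of $\bar\alpha$ in $\A^\omega$. The requirement that a map $\A^\omega\to\A$ be a homomorphism and send $\bar\alpha$ to $y$ is a set of formulas, with one variable for each value of the map. By the choice of $y$ it is finitely satisfiable. Richness gives $y\in\langle\{x_0,x_1,\ldots\}\rangle$.
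\end{proof}

It follows that a $\lambda$-rich structure with an $\omega$-categorical theory is finitely generated: take one element of each $1$-type.

Let $U$ be an ultrafilter on $I$, where $|I|\leq\lambda$. An $I$-ary polymorphism $v$ is a \emph{$U$-limit} if $v(x)=v(y)$ whenever $x_i=y_i$ for almost all $i$. This is expressed by one identity for each member of $U$, so clone homomorphisms send $U$-limits to $U$-limits. If almost all of the tuples $x_i$ lie in an invariant relation, then so does $v(x_i:i\in I)$, because the other tuples can be replaced. Hence the $U$-limits of $\A$ correspond to the homomorphisms $\A^U\to\A$. We call $v$ \emph{elementary} if the corresponding homomorphism is an elementary embedding.

\begin{defi}
A clone homomorphism $\xi\colon\Pol^\lambda(\A)\to\Pol^\lambda(\B)$ has \emph{enough limits} if for every ultrafilter $U$ on a set of size at most $\lambda$ there is a $U$-limit $v$ of $\A$ such that $v^\xi$ is elementary.
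\end{defi}

\begin{lem}\label{lem:enough}
Let $\A$ be $\lambda$-rich. Then $\xi\colon\Pol^\lambda(\A)\to\Pol^\lambda(\B)$ has enough limits if $\B$ is $\lambda$-rich and $\xi$ is an isomorphism, and also if $\B$ has a model-complete core theory.
\end{lem}
\begin{proof}
A $\lambda$-rich structure has an elementary $U$-limit, since its ultrapower by $U$ is no larger than itself. In the first case, take the preimage under $\xi$ of an elementary $U$-limit of $\B$. In the second case all $U$-limits of $\B$ are elementary, so any $U$-limit of $\A$ will do.
\end{proof}

\section{Isomorphisms of clones}

To turn a clone homomorphism into an interpretation, we must name the elements of $\B$ by finite tuples from $\A$. We do this by showing that a value of $f^\xi$ depends on only finitely many values of $f$. Until the end of Section~\ref{sec:interpretations}, the structure $\A$ is $\lambda$-rich and $\xi\colon\Pol^\lambda(\A)\to\Pol^\lambda(\B)$ is a clone homomorphism.

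\subsection{Supports}

\begin{defi}
A set $T\subseteq A^I$ is a \emph{support} of $\beta\in B^I$ if $f^\xi(\beta)=g^\xi(\beta)$ for all $I$-ary polymorphisms $f,g$ of $\A$ that agree on $T$. Taking $|I|=1$, we regard supports of elements of $B$ as subsets of $A$.
\end{defi}

\begin{lem}\label{lem:shrink}
Suppose that $\xi$ has enough limits. If $\beta\in B^I$ has a support $T$ of size at most $\lambda$, then it has a finite support.
\end{lem}
\begin{proof}
Suppose not, and let $J$ be the set of finite subsets of $T$. For $t\in J$ choose $f_t,g_t$ that agree on $t$ and satisfy $f_t^\xi(\beta)\neq g_t^\xi(\beta)$. Let $U$ be an ultrafilter on $J$ that contains $\{t:\alpha\in t\}$ for every $\alpha\in T$, and let $v$ be a $U$-limit with $v^\xi$ elementary. Then $f:=v(f_t:t\in J)$ and $g:=v(g_t:t\in J)$ agree on $T$, but
\[
f^\xi(\beta)=v^\xi(f_t^\xi(\beta):t\in J)\neq v^\xi(g_t^\xi(\beta):t\in J)=g^\xi(\beta).\qedhere
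\]
\end{proof}

Since $|A|>\lambda$, this lemma cannot be applied to the trivial support $A^I$. Smaller supports will come from the following notion.

\begin{defi}
Let $S\preceq\A$. Two endomorphisms $d,e$ of $\A$ form a \emph{coheir pair} $(d,e)$ over $S$ if, whenever $\varphi$ is a pp-formula and $\A\models\varphi(e(\bar a),d(\bar c))$, there is a tuple $\bar s$ from $S$ with $\A\models\varphi(\bar s,\bar c)$.
\end{defi}

Over every $S\preceq\A$ there is a coheir pair whose members agree on $S$. Indeed, apply Fact~\ref{fact:coheir} with $\N=\A$ to an enumeration of $A$. This gives an elementary embedding $e_0$ of $\A$ into some $\A'\succeq\A$ that fixes $S$ pointwise, and we may assume $|A'|=|A|$. Choose an elementary embedding $k\colon\A'\to\A$, and put $d:=k|_A$ and $e:=ke_0$.

\begin{lem}\label{lem:coheir}
Suppose that $h^\xi$ is injective for every elementary embedding $h\colon\A\to\A$. Let $\beta\in B^I$, and let $(d,e)$ be a coheir pair over $S$ such that $d^\xi$ and $e^\xi$ agree on all entries of $\beta$. Then $S^I$ is a support of $\beta$.
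\end{lem}
\begin{proof}
Let $f$ and $g$ agree on $S^I$. We claim that there are $I$-ary polymorphisms $f',g'$ and an elementary embedding $h\colon\A\to\A$ such that, for all $x\in A^I$,
\begin{equation}\label{eq:three}
f'(d\circ x)=h(f(x)),\qquad g'(d\circ x)=h(g(x)),\qquad f'(e\circ x)=g'(e\circ x).
\end{equation}
These requirements are formulas in $|A|$ variables, one for each value of $f'$, $g'$ and $h$. So it suffices to satisfy finitely many of them. They involve \eqref{eq:three} for the entries $x$ of a finite tuple $\bar x$ from $A^I$, and the preservation of finitely many facts of $\A^I$. Let $W\subseteq A^I$ be a finite set that contains the elements of these facts and all $d\circ x$ and $e\circ x$ for $x$ in $\bar x$.

Let $\varphi(\bar u,\bar v)$ be the pp-formula saying that there are elements $z_w$, for $w\in W$, that satisfy the chosen facts and the equalities $u_x=z_{e\circ x}$ and $v_x=z_{d\circ x}$. For each $i\in I$ we have $\A\models\varphi(e(\bar x(i)),d(\bar x(i)))$, and hence $\A\models\varphi(\bar s_i,\bar x(i))$ for some $\bar s_i$ from $S$. Collecting the witnesses over all $i$, we obtain a map $r\colon W\to A^I$ that preserves the chosen facts, with $r(d\circ x)=x$ and $r(e\circ x)\in S^I$ for $x$ in $\bar x$. Now $f':=fr$, $g':=gr$ and $h:=\mathrm{id}$ meet the finitely many requirements. This proves the claim.

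The equations \eqref{eq:three} are identities, so $\xi$ preserves them. As $d^\xi\circ\beta=e^\xi\circ\beta$, we get
\[
h^\xi(f^\xi(\beta))=f'^\xi(e^\xi\circ\beta)=g'^\xi(e^\xi\circ\beta)=h^\xi(g^\xi(\beta)).
\]
Since $h^\xi$ is injective, $f^\xi(\beta)=g^\xi(\beta)$.
\end{proof}

We can now pass from elements to tuples. This is where the arity $2^\omega$ enters.

\begin{prop}\label{prop:coordinates}
Suppose that $\xi$ has enough limits and that every element of $B$ has a support of size at most $\lambda$. Let $\beta\in B^I$, where $I$ is finite or $2^{|I|}\leq\lambda$. Then there are $n\geq1$, tuples $x_i\in A^n$ for $i\in I$, and a $\xi$-equivariant map $p\colon\langle\{x_i:i\in I\}\rangle\to B$ with $p(x_i)=\beta_i$ for all $i$.
\end{prop}
\begin{proof}
By Lemma~\ref{lem:shrink}, every element of $B$ has a finite support. Let $h\colon\A\to\A$ be an elementary embedding, and let $T$ be a common finite support of $b,b'\in B$. By richness there is an elementary embedding $h'$ such that $h'h$ is the identity on $T$. Then $h'^\xi h^\xi$ fixes $b$ and $b'$. This shows that $h^\xi$ is injective.

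Choose $S\preceq\A$ of size at most $|I|+\omega$ that contains a support of each $\beta_i$, and a coheir pair over $S$ whose members agree on $S$. By Lemma~\ref{lem:coheir}, $S^I$ is a support of $\beta$. Since $|S^I|\leq\lambda$, Lemma~\ref{lem:shrink} gives a finite support $\{\alpha^1,\ldots,\alpha^n\}$, which we may take to be non-empty. Put $x_i:=(\alpha^1_i,\ldots,\alpha^n_i)$ and
\[
p(f(x_i:i\in I)):=f^\xi(\beta).
\]
This is well defined because $f(x_i:i\in I)=(f(\alpha^1),\ldots,f(\alpha^n))$. It is equivariant because $\xi$ preserves composition, and $p(x_i)=\beta_i$ because $\xi$ preserves projections.
\end{proof}

\subsection{Limit ultrapowers}

It remains to find small supports for single elements when $\xi$ is an isomorphism. The difficulty is that the clone gives no direct access to small subsets of $A$, as all endomorphisms may be injective. We therefore represent a countable $S\preceq\A$ by a homomorphism from $\A$ into an ultrapower of $S$. Such homomorphisms do not belong to the clone, but we will show that $\xi$ transports them nevertheless. We first record a consequence of compactness.

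\begin{lem}\label{lem:dominion}
Let $\B$ be $\lambda$-rich, let $\C$ be a structure of the same signature with $|C|\leq|B|$, and let $X\subseteq C$ and $c\in C$. Suppose that any two homomorphisms $\C\to\B$ that agree on $X$ also agree at $c$. Then $\C\models\varphi(\bar x,c)$ for a finite tuple $\bar x$ from $X$ and a pp-formula $\varphi(\bar y,z)$ that defines the graph of a partial function $\bar y\mapsto z$ in $\B$.
\end{lem}
\begin{proof}
We may assume $c\notin X$. Consider the requirements that two maps $C\to B$ be homomorphisms, agree on $X$ and differ at $c$. By richness, finitely many of them are already unsatisfiable. These involve finitely many facts of $\C$ and finitely many elements; let $\bar x$ list those that lie in $X$. Let $\varphi$ be the conjunction of the facts, with the elements other than $\bar x$ and $c$ existentially quantified.
\end{proof}

\begin{prop}\label{prop:countable}
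Suppose that $\B$ is $\lambda$-rich, $|A|\leq|B|$, and $\xi$ is an isomorphism. Then every element of $B$ has a countable support.
\end{prop}
\begin{proof}
Let $K$ be the set of all finite sets of facts of $\A$, and let $U$ be an ultrafilter on $K$ such that each fact belongs to almost all $t\in K$. For every countable $S\preceq\A$ and every $t\in K$, choose a map $r_{S,t}\colon A\to S$ that fixes $S$ pointwise and preserves the facts in $t$. Then
\[
j_S(a):=[\,t\mapsto r_{S,t}(a)\,]
\]
defines a homomorphism $j_S\colon\A\to\A^U$ that fixes $S$ pointwise.

Each map $t\mapsto r_{S,t}(a)$ has countable range, and there are at most $|A|^\omega=|A|$ such maps. Hence there is a set $\Pi$ of at most $|A|$ maps $K\to\omega$ such that each of them factors through a member of $\Pi$. Closing $\Pi$ under a pairing function, we may assume that any two members of $\Pi$ factor through a third. For a structure $\C$, let $\C^\flat$ be the substructure of $\C^U$ with domain
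\[
\{[x\circ\pi]:x\in C^\omega,\ \pi\in\Pi\}.
\]
Any finite tuple from $\C^\flat$ can be written with a single $\pi$, and witnesses for an existential quantifier can then be chosen to depend only on $\pi(t)$. So $\C\preceq\C^\flat\preceq\C^U$. Note that $j_S$ maps $\A$ into $\A^\flat$, and that $|B^\flat|=|B|$.

\medskip\noindent\textbf{Claim 1.} There is a bijection $k\mapsto k^\xi$ from the homomorphisms $\A^\flat\to\A$ to the homomorphisms $\B^\flat\to\B$ such that $(k|_A)^\xi=k^\xi|_B$, and $f(k,l)^\xi=f^\xi(k^\xi,l^\xi)$ for all binary polymorphisms $f$.

\smallskip\noindent\textit{Proof of Claim 1.} A homomorphism $k\colon\C^\flat\to\C$ gives $\omega$-ary polymorphisms $k_\pi(x):=k([x\circ\pi])$ for $\pi\in\Pi$. They satisfy the identities
\begin{equation}\label{eq:system}
k_\pi(z\circ\sigma)=k_\rho(z\circ\tau)\qquad\text{for all }\sigma,\tau\colon\omega\to\omega\text{ with }[\sigma\circ\pi]=[\tau\circ\rho].
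\end{equation}
Conversely, let $(k_\pi)_{\pi\in\Pi}$ be polymorphisms of $\C$ that satisfy \eqref{eq:system}, and suppose $[x\circ\pi]=[y\circ\rho]$. Numbering the distinct entries of $x$ and $y$, we can write $x=z\circ\sigma$ and $y=z\circ\tau$ with $[\sigma\circ\pi]=[\tau\circ\rho]$. So $k([x\circ\pi]):=k_\pi(x)$ is well defined. A tuple in a relation of $\C^\flat$ can be written with a single $\pi$ and with representatives that satisfy the relation in every coordinate. Hence $k$ is a homomorphism.

Both $\xi$ and $\xi^{-1}$ preserve \eqref{eq:system}, so $(k^\xi)_\pi:=(k_\pi)^\xi$ defines a bijection. The two equations follow from $k(a)=k_\pi(a,a,\ldots)$ for $a\in A$ and from $f(k,l)_\pi=f(k_\pi,l_\pi)$. This proves Claim 1.

\medskip
By Claim 1 and the richness of $\B$, we can fix a homomorphism $k_0\colon\A^\flat\to\A$ such that $k_0^\xi$ is an elementary embedding.

\medskip\noindent\textbf{Claim 2.} For every homomorphism $j\colon\A\to\A^\flat$ there is a map $j^\xi\colon B\to B^\flat$ such that $(kj)^\xi=k^\xi j^\xi$ for all homomorphisms $k\colon\A^\flat\to\A$.

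\smallskip\noindent\textit{Proof of Claim 2.} Given $b\in B$ and $k$, put
\[
m:=(k_0^\xi,k^\xi)\colon\B^\flat\to\B^2,\qquad c:=\bigl((k_0j)^\xi(b),(kj)^\xi(b)\bigr)\in B^2.
\]
Any two homomorphisms $\B^2\to\B$ have the form $f^\xi$ and $g^\xi$. If they agree on the image of $m$, then $f(k_0,k)=g(k_0,k)$ by Claim 1. Hence $f(k_0j,kj)=g(k_0j,kj)$, and so $f^\xi(c)=g^\xi(c)$. Lemma~\ref{lem:dominion} now gives a tuple $\bar y$ from $B^\flat$ and a pp-formula $\varphi$, defining a partial function in $\B$, such that $\B^2\models\varphi(m(\bar y),c)$.

The first coordinate shows that $\B\models\exists z.\,\varphi(k_0^\xi(\bar y),z)$. As $k_0^\xi$ is elementary, $\B^\flat\models\varphi(\bar y,y')$ for some $y'$, and then $\B^2\models\varphi(m(\bar y),m(y'))$. Since $\varphi$ defines a partial function in each coordinate, $c=m(y')$. The element $y'$ is determined by the equation $k_0^\xi(y')=(k_0j)^\xi(b)$, so it does not depend on $k$. Setting $j^\xi(b):=y'$ proves Claim 2.

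\medskip
Now let $b\in B$, and let $X\subseteq B^\flat$ be the union of the images of all the maps $j_S^\xi$. Suppose that $k^\xi$ and $l^\xi$ agree on $X$. By Claim 2, $kj_S=lj_S$ for all $S$. Every element of $A$ is fixed by some $j_S$, so $k|_A=l|_A$, and Claim 1 gives $k^\xi(b)=l^\xi(b)$. We may therefore apply Lemma~\ref{lem:dominion} to $\B^\flat$, $X$ and $b$. It yields finitely many countable $S_1,\ldots,S_r\preceq\A$ such that $k^\xi(b)=l^\xi(b)$ as soon as $k^\xi$ and $l^\xi$ agree on the images of $j_{S_1}^\xi,\ldots,j_{S_r}^\xi$.

We show that $S_1\cup\dots\cup S_r$ is a support of $b$. Let $f$ and $g$ be endomorphisms of $\A$ that agree on this set. They extend to endomorphisms $f^\flat$ and $g^\flat$ of $\A^\flat$, where $f^\flat([x]):=[f\circ x]$. The definition of $j_S$ shows that $f^\flat j_{S_i}=g^\flat j_{S_i}$ for $i\leq r$. Put $k:=k_0f^\flat$ and $l:=k_0g^\flat$. By Claim 2 we have $k^\xi j_{S_i}^\xi=l^\xi j_{S_i}^\xi$ for $i\leq r$, so $k^\xi(b)=l^\xi(b)$. By Claim 1 this equation reads $k_0^\xi(f^\xi(b))=k_0^\xi(g^\xi(b))$. As $k_0^\xi$ is injective, $f^\xi(b)=g^\xi(b)$.
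\end{proof}

\subsection{From supports to interpretations}\label{sec:interpretations}

By Lemma~\ref{lem:galois}, the domain and the kernel of an equivariant map are defined by infinite conjunctions of pp-formulas. A reduction between CSPs needs single formulas, which the next two lemmas provide.

\begin{lem}\label{lem:relative}
Suppose that $\xi$ has enough limits. Let $p\colon D\to B^m$ be $\xi$-equivariant, and let $R\subseteq B^m$ be pp-definable in $\B$. Then $p^{-1}(R)$ is the intersection of $D$ with a pp-definable relation of $\A$.
\end{lem}
\begin{proof}
The relation $p^{-1}(R)$ is invariant, so it is the intersection of pp-definable relations $P_0\supseteq P_1\supseteq\cdots$. If the lemma fails, then for each $i$ there is $x_i\in D\cap P_i$ with $p(x_i)\notin R$. Let $U$ be a non-principal ultrafilter on $\omega$, and let $v$ be a $U$-limit with $v^\xi$ elementary. The tuple $x:=v(x_i:i<\omega)$ lies in every $P_i$, so $p(x)\in R$. But $p(x)=v^\xi(p(x_i):i<\omega)$ is not in $R$, since $v^\xi$ is elementary.
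\end{proof}

\begin{lem}\label{lem:extend}
Suppose that $\B$ is $\lambda$-rich, $\xi$ is an isomorphism, and $q\colon E\to A$ is a $\xi^{-1}$-equivariant surjection. Then every $\xi$-equivariant map $p\colon D\to B$ extends to a $\xi$-equivariant map with a pp-definable domain.
\end{lem}
\begin{proof}
Let $D\subseteq A^n$, and write $q$ also for the componentwise map $E^n\to A^n$. The kernel of this map and the relation
\[
G:=\{(y,p(q(y))):y\in E^n,\ q(y)\in D\}
\]
are invariant in $\B$. So each is defined by a set of pp-formulas. There are no $y,y',z,z'$ with $q(y)=q(y')$, $(y,z)\in G$, $(y',z')\in G$ and $z\neq z'$. By richness, finitely many of the defining formulas already exclude this. Hence there is a pp-formula $\gamma$, true on $G$, such that for all $y,y'\in E^n$,
\begin{equation}\label{eq:functional}
q(y)=q(y')\ \wedge\ \gamma(y,z)\ \wedge\ \gamma(y',z')\ \Longrightarrow\ z=z'.
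\end{equation}

Write $D$ as the intersection of pp-definable relations $D_0\supseteq D_1\supseteq\cdots$. We claim that for some $i$, every $y\in q^{-1}(D_i)$ satisfies $\exists z.\,\gamma(y,z)$. Otherwise, choose a counterexample $y_i$ for each $i$. Take $v$ as in the proof of Lemma~\ref{lem:relative}, and put $y:=v^\xi(y_i:i<\omega)\in E^n$. Then $q(y)=v(q(y_i):i<\omega)$ lies in $D$, so $\gamma(y,p(q(y)))$ holds. But $y$ does not satisfy $\exists z.\,\gamma(y,z)$, since $v^\xi$ is elementary. This proves the claim.

For this $i$ and $x\in D_i$, choose $y\in q^{-1}(x)$ and let $p'(x)$ be an element $z$ with $\gamma(y,z)$. By \eqref{eq:functional}, $p'(x)$ does not depend on the choices. The map $p'$ extends $p$ because $\gamma$ is true on $G$. It is equivariant because $q$ is equivariant and polymorphisms preserve $\gamma$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
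Let $\A$ and $\B$ be $\lambda$-rich structures with countable signatures. Assume that $\lambda\geq2^\omega$, or that $\A$ and $\B$ are both finitely generated. Then $\Pol^\lambda(\A)$ and $\Pol^\lambda(\B)$ are isomorphic if and only if $\A$ and $\B$ are pp-bi-interpretable. Moreover, every isomorphism between these clones is induced by a pp-bi-interpretation.
\end{thm}
\begin{proof}
(Backwards.) We saw in Section 2.1 that a pp-bi-interpretation induces an isomorphism.

(Forwards.) Let $\xi$ be an isomorphism. By symmetry we may assume $|A|\leq|B|$. Both $\xi$ and $\xi^{-1}$ have enough limits, by Lemma~\ref{lem:enough}. Choose $\beta\in B^I$ whose entries generate $B$. If $\B$ is finitely generated we take $I$ finite, and otherwise we take $I=\omega$, using Lemma~\ref{lem:galois}. Propositions~\ref{prop:countable} and~\ref{prop:coordinates} give a $\xi$-equivariant map $p\colon D\to B$, with $D\subseteq A^n$, whose image contains the entries of $\beta$. Since $\xi$ is surjective, the image is invariant, so $p$ is onto. In particular $|B|=|A|$. The same argument therefore applies to $\xi^{-1}$ and gives a $\xi^{-1}$-equivariant surjection $q\colon E\to A$, with $E\subseteq B^m$.

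By Lemma~\ref{lem:extend}, applied once in each direction, we may assume that $D$ and $E$ are pp-definable. Lemma~\ref{lem:relative}, applied to the componentwise powers of $p$ and $q$, then shows that both are pp-interpretations. By equivariance they induce $\xi$ and $\xi^{-1}$.

It remains to define the composite maps. The domain $Y:=\{x\in D^m:p(x)\in E\}$ of $q\circ p$ is pp-definable, by Lemma~\ref{lem:relative}. The map
\[
Y\times A\to A^2,\qquad (x,a)\mapsto(q(p(x)),a)
\]
is equivariant for the identity automorphism of $\Pol^\lambda(\A)$. The graph of $q\circ p$ is the preimage of equality under this map, so it is pp-definable, again by Lemma~\ref{lem:relative}. The argument for $p\circ q$ is symmetric.
\end{proof}

\begin{cor}\label{cor:complexity}
Let $\A$ and $\B$ be as in Theorem~\ref{thm:main}, with finite signatures. If $\Pol^\lambda(\A)\cong\Pol^\lambda(\B)$, then $\CSP(\A)$ and $\CSP(\B)$ are polynomial-time many-one equivalent. \qed
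\end{cor}

\subsection{Tightness of Theorem~\ref{thm:main}}

One may ask whether finitary polymorphisms would do, whether richness can be dropped, and whether countable arity suffices without finite generation. The following examples show that the theorem, as stated, survives none of these changes.

\begin{prop}\label{prop:tight}\
\begin{enumerate}
\item For every $\lambda$ there are $\lambda$-rich structures $\A$ and $\B$ with finite signatures such that $\CSP(\A)$ is in NP, $\CSP(\B)$ is undecidable, and a bijection $A\to B$ carries the finitary polymorphisms of $\A$ onto those of $\B$.
\item There are countable structures $\A$ and $\B$ with finite signatures such that $\CSP(\A)$ is in NP, $\CSP(\B)$ is undecidable, and $\Pol^\lambda(\A)\cong\Pol^\lambda(\B)$ for all $\lambda$.
\item There are an $\omega$-rich structure $\A$ and an automorphism of $\Pol^\omega(\A)$ that is not induced by any pp-interpretation.
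\end{enumerate}
\end{prop}
\begin{proof}
All our examples contain the relations $x\neq y$ and $P(x,y,u,v):=(x=y\vee u=v)$. Let $f$ be an $I$-ary polymorphism of such a structure $\A$. Let $U_f$ consist of the sets $J\subseteq I$ such that $f(x)=f(y)$ whenever $x$ and $y$ agree on $J$. This is a filter, and it is proper because $f$ preserves $\neq$. If it contained neither $J$ nor $I\setminus J$, the two pairs witnessing this would show that $f$ violates $P$. So $U_f$ is an ultrafilter and $f$ is a $U_f$-limit. The corresponding homomorphism $\A^{U_f}\to\A$ is injective, as it preserves $\neq$.\footnote{It is stated in \cite[Section 5.1]{BHM} that operations preserving $P$ are essentially unary. Limits along non-principal ultrafilters show that this holds only in finite arity. We use nothing from that section.}

For an infinite set $X$ of positive integers, let $\A_X$ be the disjoint union of directed paths, one with $n$ vertices for each $n\in X$. Its relations are the edge relation, the set of initial vertices, the set of terminal vertices, $\neq$ and $P$. Membership of $n$ in $X$ is expressed by a pp-sentence, so $\CSP(\A_X)$ is undecidable if $X$ is. If $X$ contains all positive integers, then $\CSP(\A_X)$ is in NP. Indeed, guess which variables are equal, check the constraints $=$, $\neq$ and $P$, and identify equal variables. Then check that the result is a disjoint union of directed paths, marked only at the appropriate ends, in which no two paths marked at both ends have the same length.

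\head{Necessity of infinite arity}
By Lemma~\ref{lem:exists}, the structures $\A_X$ have $\lambda$-rich elementary extensions $\M_X$ of a common cardinality $\kappa$. By richness, $\M_X$ consists of $\A_X$ and $\kappa$ copies of each of the three infinite directed paths: those with an initial vertex, with a terminal vertex, and with neither. An endomorphism of $\M_X$ is the identity on $\A_X$ and an arbitrary endomorphism on the remainder, and this remainder does not depend on $X$. So a bijection $M_X\to M_Y$ that maps $A_X$ onto $A_Y$ and is an isomorphism on the remainder matches up the endomorphisms. It also matches up the finitary polymorphisms, since $U_f$ is principal in finite arity. This proves (1).

\head{Necessity of richness}
Let $f$ be a polymorphism of $\A_X$ itself. The ultrapower by $U_f$ maps injectively into $\A_X$, so it is countable. An ultrapower of an infinite set by a countably incomplete ultrafilter is uncountable. Hence $U_f$ is countably complete, and the ultrapower is $\A_X$. The only endomorphism of $\A_X$ is the identity, so $f(x)$ is the value that $x$ takes almost everywhere. Conversely, every countably complete ultrafilter gives a polymorphism in this way. This description does not depend on $X$, which proves (2).

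\head{Necessity of uncountable arity}
Let $\sigma(a,\varepsilon):=(a,\varepsilon+1)$ on $\mathbb N\times\mathbb Z_2$. Equip this set with the graph of $\sigma$, all singleton unary relations, $\neq$ and $P$, and let $\A$ be an $\omega$-rich elementary extension. We may write $A=Q\times\mathbb Z_2$ with $\mathbb N\subseteq Q$ and $\sigma$ as before. For $x\in A^I$ and an ultrafilter $U$ on $I$, let $x_*U$ be the image of $U$ on $Q$ under the first components of $x$. Let $f$ be a polymorphism and $U=U_f$. Since $\A^U\to\A$ is an injective homomorphism,
\begin{itemize}
\item[(a)] $f(\sigma^{\varepsilon_i}x_i:i\in I)=\sigma^{\lim_U\varepsilon_i}f(x)$ for all $\varepsilon_i\in\mathbb Z_2$, and
\item[(b)] the first component of $f(x)$ is $n\in\mathbb N$ if and only if $x_*U$ is principal at $n$.
\end{itemize}

Kunen \cite{Kunen} proved in ZFC that there is a \emph{weak P-point}: a non-principal ultrafilter $W$ on $\mathbb N$ that is not in the closure of any countable set of other non-principal ultrafilters on $\mathbb N$. Regard $W$ as an ultrafilter on $Q$. For ultrafilters $V$ on $Q$, put $t(V):=1$ if $V=W$ and $t(V):=0$ otherwise. For $f\in\Pol^\omega(\A)$ define
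\[
f^\xi(x):=\sigma^{t(x_*U_f)}f(x).
\]
The map $[x]\mapsto\sigma^{t(x_*U)}[x]$ is an automorphism of $\A^U$. So $f^\xi$ is a polymorphism with the same ultrafilter as $f$. It follows that $\xi$ is an involution, and it clearly fixes the projections.

To see that $\xi$ preserves composition, let $h=f(g_i:i\in I)$ and let $x$ be an argument of $h$. Put $U:=U_f$, $y_i:=g_i(x)$ and $V_i:=x_*U_{g_i}$. We have $U_h=\lim_UU_{g_i}$, and so $x_*U_h=\lim_UV_i$. By (a), what we must show is
\[
t(\lim\nolimits_UV_i)=t(y_*U)+\lim\nolimits_Ut(V_i).
\]
Suppose first that almost all $V_i$ are principal at points of $\mathbb N$. Then $\lim_UV_i=y_*U$ by (b), and the last term is $0$. Otherwise $\mathbb N\notin y_*U$ by (b), so $t(y_*U)=0$. If now $\mathbb N\notin V_i$ for almost all $i$, then the other two terms are $0$ as well. In the remaining case almost all $V_i$ are non-principal ultrafilters on $\mathbb N$. Since $I$ is countable and $W$ is a weak P-point, their limit is $W$ exactly when almost all of them equal $W$. So the equation holds in all cases, and $\xi$ is an automorphism.

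Suppose that $\xi$ is induced by a pp-interpretation. Lifting the entries of $\beta:=((n,0):n\in\mathbb N)$ to its domain, we see from \eqref{eq:equivariant} that $\beta$ has a finite support $\bar\alpha$. We may assume that $\bar\alpha$ includes $\beta$. Let $f$ be an elementary $W$-limit. For each formula $\varphi$ true of $f(\bar\alpha)$, the set $\{n:\A\models\varphi(\bar\alpha(n))\}$ belongs to $W$. Some infinite set is contained, up to finitely many points, in each of these countably many sets. So they all belong to a non-principal ultrafilter $V\neq W$ on $\mathbb N$. By richness there is an elementary $V$-limit $g$ with $g(\bar\alpha)=f(\bar\alpha)$. But then $f^\xi(\beta)=\sigma f(\beta)$, whereas $g^\xi(\beta)=g(\beta)=f(\beta)$. This contradiction proves (3).
\end{proof}

\section{Homomorphisms into cores}

We now drop the assumption that $\xi$ is an isomorphism, and assume instead that $\B$ has a model-complete core theory. Then $\xi$ has enough limits by Lemma~\ref{lem:enough}, and all endomorphisms of $\B$ are injective. So Lemmas~\ref{lem:coheir} and~\ref{lem:relative} apply. Proposition~\ref{prop:countable} is no longer available, and we replace it by counting arguments.

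\subsection{Finite cores}

\begin{thm}\label{thm:finite}
Let $\A$ be $\lambda$-rich and let $\B$ be a finite core. Then every clone homomorphism $\xi\colon\Pol^\lambda(\A)\to\Pol^\lambda(\B)$ is induced by a pp-interpretation of $\B$ in $\A$.
\end{thm}
\begin{proof}
Let $(d,e)$ be a coheir pair over a countable $S\preceq\A$, and let $N\geq1$ be the order of the permutation $e^\xi$. The image of $e^Nd$ lies in that of $e$, so $(d,e^Nd)$ is also a coheir pair over $S$. Its members have the same image under $\xi$. By Lemma~\ref{lem:coheir}, $S$ is a support of every element of $B$. Proposition~\ref{prop:coordinates}, applied to an enumeration of $B$, gives an equivariant surjection $p\colon D\to B$.

By Lemma~\ref{lem:relative}, some pp-formula $\varepsilon$ defines the kernel of $p$ on $D$. Thus $\varepsilon$ defines on $D$ an equivalence relation with at most $|B|$ classes. This statement says that a certain first-order formula holds for all choices of its arguments in $D$. By Lemma~\ref{lem:galois} and richness, it remains true on some pp-definable $D'\supseteq D$. As $D$ already meets $|B|$ classes, every $x\in D'$ is equivalent to some $y\in D$, and we put $p'(x):=p(y)$. The map $p'$ is equivariant because polymorphisms preserve $\varepsilon$ and $D$. By Lemma~\ref{lem:relative} it is a pp-interpretation.
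\end{proof}

\subsection{Infinite cores}

Here we assume that $|A|=\lambda^+$. For a $\lambda$-rich structure this implies $2^\lambda=\lambda^+$. Conversely, if $2^\lambda=\lambda^+$, then every complete countable theory with infinite models has a saturated model of cardinality $\lambda^+$ \cite[Section 5.1]{CK}, which is $\lambda$-rich by Lemma~\ref{lem:exists}.

\begin{lem}\label{lem:tree}
Let $\A$ be $\lambda$-rich of cardinality $\lambda^+$. Then there is a family of $2^{\lambda^+}$ elementary embeddings $\A\to\A$ such that any two of them, in a suitable order, form a coheir pair over some $S\preceq\A$ of size at most $\lambda$.
\end{lem}
\begin{proof}
Write $\A$ as the union of an elementary chain $(S_i)_{i<\lambda^+}$ of structures of size at most $\lambda$, and let $\ell(a)$ be the least $i$ with $a\in S_i$. Take a variable $x_{a,s}$ for each $a\in A$ and each $s\colon\ell(a)\to\{0,1\}$. There are $\lambda^+$ of them. An assignment to these variables defines, for each $\eta\colon\lambda^+\to\{0,1\}$, a map $e_\eta(a):=x_{a,\eta|\ell(a)}$. We require that
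\begin{itemize}
\item each $e_\eta$ is an elementary embedding, and
\item if $\eta$ and $\nu$ first differ at $i$, and $\eta(i)=0$, then $\neg\varphi(e_\nu(\bar a),e_\eta(\bar c))$ holds for all $\bar a$ and all pp-formulas $\varphi(\bar u,\bar c)$ that have no solution in $S_i$.
\end{itemize}
The second item says that $(e_\eta,e_\nu)$ is a coheir pair over $S_i$.

By richness it suffices to treat a finite set $H$ of sequences $\eta$, and we may do so in any model of $\Th(\A)$. Thus we need maps $e_\eta$, for $\eta\in H$, that meet the requirements and such that $e_\eta$ and $e_\nu$ agree on $S_i$ when $\eta$ and $\nu$ first differ at $i$. We use induction on $|H|$, the case $|H|\leq1$ being trivial. Let $i$ be the least position at which two members of $H$ differ, and split $H$ into $H_0$ and $H_1$ by the value at $i$. Take solutions for $H_0$ and $H_1$. Within each of them all maps agree on $S_i$, so after renaming we may assume that they fix $S_i$ pointwise. Now apply Fact~\ref{fact:coheir} over $S_i$, with $\N$ the model containing the first solution and $\bar c$ the tuple of values of the second. The first solution and $\bar c'$ together form a solution for $H$.
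\end{proof}

A \emph{pp-interpretation on a type-definable domain} is a surjection $p\colon D\to B$, where $D\subseteq A^n$ is an intersection of pp-definable relations, such that the kernel of $p$ and the preimages of the relations of $\B$ are restrictions to $D$ of pp-definable relations. It induces a clone homomorphism by \eqref{eq:equivariant}.

\begin{thm}\label{thm:infinite}
Let $\lambda\geq2^{\aleph_1}$, let $\A$ be $\lambda$-rich of cardinality $\lambda^+$, and let $\B$ be a structure with a model-complete core theory and $|B|\leq|A|$. Then every clone homomorphism $\xi\colon\Pol^\lambda(\A)\to\Pol^\lambda(\B)$ is induced by a pp-interpretation on a type-definable domain.
\end{thm}
\begin{proof}
Let $b\in B$. Since $|B|<2^{\lambda^+}$, two members $d,e$ of the family from Lemma~\ref{lem:tree} satisfy $d^\xi(b)=e^\xi(b)$. By Lemma~\ref{lem:coheir}, $b$ has a support of size at most $\lambda$. So Proposition~\ref{prop:coordinates} applies to all tuples of length at most $\aleph_1$.

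We claim that $B$ is generated by a countable set under the operations $f^\xi$. Otherwise there are $\beta_i\in B$, for $i<\aleph_1$, none of which is generated by its predecessors. Take $x_i$ and $p$ as in Proposition~\ref{prop:coordinates}. By Lemma~\ref{lem:galois}, some $x_j$ lies in $\langle\{x_i:i<j\}\rangle$. By equivariance, $\beta_j$ is then generated by its predecessors, a contradiction.

Apply Proposition~\ref{prop:coordinates} to a countable generating sequence. The resulting equivariant map is onto $B$, and by Lemmas~\ref{lem:galois} and~\ref{lem:relative} it is an interpretation of the required kind.
\end{proof}

A structure $\B$ with a finite signature is \emph{finitely bounded} if there is a universal sentence $\Theta$ whose finite models are exactly the finite structures that embed into $\B$.

\begin{cor}
In the situation of Theorem~\ref{thm:infinite}, suppose that the signatures are finite and that $\B$ is finitely bounded. If there is a clone homomorphism $\Pol^\lambda(\A)\to\Pol^\lambda(\B)$, then $\A$ pp-interprets a template of $\CSP(\B)$. Hence $\CSP(\B)$ reduces to $\CSP(\A)$ in polynomial time.
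\end{cor}
\begin{proof}
Take $p\colon D\to B$ from the theorem. Let the pp-formula $\varepsilon$ define its kernel on $D$, and let $\varphi_R$ define the preimage of the relation $R$. On $D$, the formula $\varepsilon$ defines an equivalence relation compatible with all $\varphi_R$, and the quotient satisfies $\Theta$. Since $\Theta$ is universal and the signature is finite, this says that one first-order formula holds for all choices of its arguments in $D$. By richness it remains true on a pp-definable $D'\supseteq D$. The quotient $\B'$ of $D'$ is pp-interpretable in $\A$. It contains a copy of $\B$, and its finite substructures satisfy $\Theta$ and so embed into $\B$. Hence $\CSP(\B')=\CSP(\B)$.
\end{proof}

\section{Applications}

The results of this section need no set-theoretic assumptions.

\subsection{The complexity of arbitrary CSPs}

In spite of Proposition~\ref{prop:tight}(3), the polymorphisms of countable arity used in \cite{BHM} suffice for every CSP, provided that the template is well chosen.

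\begin{cor}
Every CSP has an $\omega$-rich template that is generated by one element. If $\M$ and $\N$ are two such templates and $\Pol^\omega(\M)\cong\Pol^\omega(\N)$, then $\CSP(\M)$ and $\CSP(\N)$ are polynomial-time many-one equivalent.
\end{cor}
\begin{proof}
Let $\A$ be a template. We may assume that it is infinite, by taking its product with an infinite structure in which all relations are full. Let $\M$ be an $\omega$-rich elementary extension of $\A^\omega$. It satisfies the same pp-sentences as $\A$. Choose $\alpha\in A^\omega$ such that every pp-formula in one variable that fails somewhere in $\A$ fails at some entry of $\alpha$. A pp-formula true of $\alpha$ is then true of all elements of $\A$, hence of $\A^\omega$, and hence of $\M$. By Lemma~\ref{lem:galois}, $\alpha$ generates $\M$. The second statement follows from Corollary~\ref{cor:complexity}.
\end{proof}

\subsection{An equational hardness criterion}

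For finite templates, the basic source of hardness is a clone homomorphism to the projections. In infinite arity this role passes to the clone $\mathcal U$ of all operations $x\mapsto\lim_Ux_i$ on $\{0,1\}$, where $U$ is an ultrafilter on a countable set.

\begin{cor}
An $\omega$-rich structure $\A$ pp-interprets all finite structures if and only if there is a clone homomorphism $\Pol^\omega(\A)\to\mathcal U$. In particular, if the signature is finite, then $\CSP(\A)$ is NP-hard or $\Pol^\omega(\A)$ satisfies a set of identities that cannot be satisfied in $\mathcal U$.
\end{cor}
\begin{proof}
Let $\B:=(\{0,1\};\{(1,0,0),(0,1,0),(0,0,1)\})$. This is a core whose CSP is NP-hard and which pp-interprets all finite structures \cite[Chapters 3 and 6]{Book}. An $I$-ary polymorphism of $\B$ is the indicator function of a family of subsets of $I$ that contains exactly one part of every partition of $I$ into three possibly empty parts. These families are the ultrafilters, so $\Pol^\omega(\B)=\mathcal U$. Now apply Theorem~\ref{thm:finite}.
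\end{proof}

\subsection{Reconstruction of theories}

Fix a strong limit cardinal $\kappa$ of cofinality $(2^\omega)^+$. For a complete countable theory $T$ with infinite models, let $\M_T$ be its special model of cardinality $\kappa$. By the proof of Lemma~\ref{lem:exists}, $\M_T$ is unique up to isomorphism and $2^\omega$-rich, and hence also $\omega$-rich.

\begin{cor}
Two such theories $T$ and $T'$ have pp-bi-interpretable models if and only if $\Pol^{2^\omega}(\M_T)\cong\Pol^{2^\omega}(\M_{T'})$. If both theories are $\omega$-categorical, this is also equivalent to $\Pol^\omega(\M_T)\cong\Pol^\omega(\M_{T'})$.
\end{cor}
\begin{proof}
(Backwards.) This follows from Theorem~\ref{thm:main}.

(Forwards.) The two-sorted structure formed by two bi-interpretable models, together with the two interpreting maps, is first-order interpretable in the first model. So the same formulas give a pp-bi-interpretation between $\M_T$ and a model $\N$ of $T'$. Interpretations preserve $\mu^+$-saturation and unions of elementary chains. Hence $\N$ is special of cardinality $\kappa$, and $\N\cong\M_{T'}$.
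\end{proof}

If we first give $T$ and $T'$ a relation symbol for each formula, then pp-definability and first-order definability coincide. The resulting abstract clone is therefore a complete invariant of such a theory up to first-order bi-interpretability.

\section{Concluding remarks and open problems}

Together with \cite{BHM}, our results extend both steps of the universal-algebraic approach to all CSPs. Every CSP has a template whose polymorphisms of countable arity determine which first-order definable relations are pp-definable. The identities of these polymorphisms determine the template, among the finitely generated $\omega$-rich ones, up to pp-bi-interpretability. Our results do not say which identities lead to polynomial-time algorithms.

We leave two questions open. Proposition~\ref{prop:tight}(3) gives an isomorphism that is not induced by an interpretation, but it does not give two different structures. If $\A$ and $\B$ are $\omega$-rich, not necessarily finitely generated, and $\Pol^\omega(\A)\cong\Pol^\omega(\B)$, must $\A$ and $\B$ be pp-bi-interpretable? And for a $\lambda$-rich $\A$ and an infinite, finitely bounded $\B$ with a model-complete core theory, does a clone homomorphism still yield a polynomial-time reduction without the assumption $|A|=\lambda^+$?

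\end{document}
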